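\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\hn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Necessary and sufficient linear programming conditions for the $L_1/\ell_1$ interval observation of linear impulsive and switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat's linear programming conditions for the hybrid $L_1/\ell_1$-gain of positive impulsive systems, and for the design of interval observers, are only sufficient. They are extended here to a hierarchy of linear programs that is necessary and sufficient for both problems. In given coordinates, the infimum of the hierarchy is the best gain of all Lipschitz interval observers, including nonlinear ones that know the future impulse times. In an explicit family of redundant coordinates, the hierarchy is feasible if and only if the plant is detectable. If no measurement is noise-free, its infimum is then the best gain of all causal interval estimators. Every feasible gain is achieved by a piecewise linear observer that uses no timer. Range dwell-times, minimum dwell-times and switched systems are covered. On Briat's first example, the gain is reduced from more than $0.79$ to less than $0.3$.
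\end{abstract}

\section{Introduction}

Interval observers, which go back to \cite{Gouze}, compute lower and upper bounds on the state of a disturbed system. They are usually designed so that the observation errors obey positive dynamics. For impulsive and switched systems under dwell-time constraints, Briat \cite{Briat} gave timer-dependent linear programs that bound the hybrid $L_1/\ell_1$-gain of a positive system \cite[Theorem 5]{Briat} and that produce an observer with a guaranteed gain \cite[Theorem 11]{Briat}. The last section of that paper points to three sources of conservatism: the structure of the observer, the coordinates, and the linear Lyapunov function. It leaves open how to use richer Lyapunov functions for design.

Each of these has received attention separately. Exact design conditions within a linear observer structure are known for time-invariant systems \cite{BK} and Markov jump systems \cite{BriatMarkov}. For impulsive systems, the conditions of \cite{Briat} were extended to delays and uncertainties in \cite{BriatDelay}, and exact gain conditions for one given sequence of impulse times were found in \cite{BriatInf}. Restrictions due to the coordinates can be removed for time-invariant plants by time-varying transformations \cite{Mazenc} or by convolution formulas \cite{Bako}; the latter paper also gives sufficient conditions for discrete-time switched plants. More recently, constant non-square transformations were shown to work for every detectable time-invariant plant \cite{NonSquare}, with hybrid and switched plants left as future work. Finally, Lyapunov functions indexed by finite mode sequences give exact hierarchies for discrete-time switched systems with quadratic criteria \cite{Lee,Essick,Ninite}. See \cite{Naghnaeian} for a linear programming treatment of $\ell_\infty$-gains.

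The objective of this paper is to remove all three sources of conservatism while keeping the design conditions linear. Three results are obtained.
\begin{enumerate}[(i)]
\item The analysis conditions of \cite{Briat} are the first level of a necessary and sufficient hierarchy (Theorem \ref{th:analysis}). This holds for linear systems and for minima of linear systems. For a given gain inequality the loss at level $m$ is $O(1/m)$, and this order is sharp.
\item The design conditions of \cite{Briat} are the first level of a hierarchy that is necessary and sufficient for the existence of a Lipschitz observer in prescribed coordinates (Theorem \ref{th:design}). Its variables depend on future dwell-times, but the resulting observer does not.
\item In redundant coordinates, the same hierarchy reaches the best gain of all causal interval estimators, of any order and any structure, provided that no measurement is noise-free (Theorem \ref{th:main}). This is the main result.
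\end{enumerate}
To our knowledge, no necessary and sufficient design conditions of the kind (ii) or (iii) were available under dwell-time constraints.

Several ingredients are borrowed. Taking a componentwise minimum over finitely many observer gains is due to Ito \cite{Ito} and is related to the observer bundles of \cite{Moisan}. Polyhedral bounds propagated through linear programs appear in \cite{Harwood}. Variables indexed by past and future modes come from \cite{Lee,Essick}, where the controller itself uses these modes. The lower bound in (iii) is the radius of information of set-membership estimation \cite{Milanese,Shamma}, and the proof of Lemma \ref{lem:grid} adapts the doubling of variables used for monotone schemes in \cite{CL}.

\medskip
\noindent\textbf{Notations.} Inequalities, minima and absolute values $|\cdot|$ act componentwise, and $q_\pm:=\max(\pm q,0)$. We write $\one$ for a vector of ones, $b_i$ for the $i$-th unit row vector, $F^\dagger$ for the pseudoinverse, $\|\cdot\|$ for the vector 1-norm and $\|\cdot\|_2$ for the Euclidean norm. A Metzler matrix has nonnegative off-diagonal entries. For a hybrid signal $w=(w_c,w_d)$ we set $\hn{w}:=\|w_c\|_{L_1}+\|w_d\|_{\ell_1}$. Given impulse times $t_k$, $\hn{w}_K$ is the same norm restricted to $t\le t_K$ and $1\le k\le K$. For weights $M=(M_c,M_d)$ and a function $f$, $Mf$ is the hybrid signal $(M_cf(t),M_df(t_k))$. Relations between measurable functions hold almost everywhere.

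\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} characterizes the gain of positive impulsive systems. Section \ref{sec:obs} treats the observation of impulsive systems and contains the examples. Switched systems are addressed in Section \ref{sec:switched}.

\section{Preliminaries on positive impulsive systems}\label{sec:prelim}

Fix $0<\Tmin\le\Tmax<\infty$ and a finite set of modes. A \emph{sequence} $\sigma=(\iota_k,T_k)_{k\ge0}$ consists of arbitrary modes $\iota_k$ and dwell-times $T_k\in[\Tmin,\Tmax]$. We set $t_0=0$ and $t_{k+1}=t_k+T_k$. The set of sequences is compact in the product topology. Throughout, the matrices describing the jump at $t_k$ and the flow on $(t_k,t_{k+1}]$ may depend on $\iota_k$, and this dependence is not displayed. One mode gives the range dwell-time setting of \cite{Briat}. Additional modes will serve for minimum dwell-times and switched systems.

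The observation errors will obey systems of the form
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=\min_\nu\,[A_\nu(\tau)x(t)+B_\nu(\tau)w_c(t)],&&t=t_k+\tau,\ \tau\in(0,T_k],\\
x(t_k^+)&=\min_\nu\,[J_\nu x(t_k)+D_\nu w_d(k)],&&k\ge1,\\
z_c(t)&=C_cx(t)+F_cw_c(t),&&z_d(k)=C_dx(t_k)+F_dw_d(k),
\end{aligned}
\end{equation}
with $x(0)=x(0^+)=x_0\ge0$ and $w\ge0$. The index $\nu$ ranges over a finite set $\{1,2,\dots\}$. The $A_\nu$ are continuous and Metzler, the $B_\nu$ are continuous and nonnegative, and the other matrices are nonnegative. With a single $\nu$, this is the linear system of \cite{Briat}.

\begin{define}\label{def:gain}
The system \eqref{eq:sys} is \emph{stable} if $x(t)\to0$ for all $\sigma$ and $x_0\ge0$ when $w=0$. A pair $\gamma,\beta\ge0$ is a \emph{gain pair} if
\[
\hn{z}\le\gamma\hn{w}+\beta\|x_0\|\qquad\text{for all }\sigma,\ x_0\ge0,\ w\ge0 .
\]
The \emph{gain} is the infimum of $\gamma$ over all gain pairs.
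\end{define}

For linear systems this is the hybrid gain of \cite{Briat}, because nonnegative data are the worst ones and, by homogeneity, the function of $\|x_0\|$ used there can be taken linear.

Two classical facts will be used.
\begin{itemize}
\item \emph{Minimax theorem} \cite{Fan}. Let $\mathcal X,\mathcal Y$ be nonempty convex sets, with $\mathcal X$ compact in a Hausdorff topological vector space. If $f$ is affine in each argument and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}f=\sup_{\mathcal Y}\min_{\mathcal X}f$.
\item \emph{Comparison principle} \cite{Walter}. Let $f(t,x)$ be uniformly Lipschitz in $x$, with $f_i$ nondecreasing in $x_j$ for $j\ne i$. If $x,x'$ are absolutely continuous, $\dot x\le f(t,x)$, $\dot x'\ge f(t,x')$ and $x\le x'$ initially, then $x\le x'$ afterwards.
\end{itemize}
In particular, the solutions of \eqref{eq:sys} are nonnegative, and they are monotone and positively homogeneous in $(x_0,w)$. A \emph{selection} is a measurable choice of $\nu$ for each component, at each time and at each jump. It defines a linear positive system whose solutions dominate those of \eqref{eq:sys}. The two solutions coincide when the selection attains the minima along the solution of \eqref{eq:sys}.

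\begin{lemma}\label{lem:stab}
If \eqref{eq:sys} is stable, then it has a gain pair for any choice of output matrices.
\end{lemma}
\begin{proof}
For each $\sigma$, the free solution from $\one$ satisfies $x(t_k^+)<\one/2$ for some $k\ge1$. This condition is open in $\sigma$, so by compactness the first such $k$ is bounded independently of $\sigma$. Cut $\sigma$ at this index, restart from $\one$, and repeat. On each piece choose a selection that attains the minima along the restarted solution. The resulting linear system has uniformly bounded coefficients, and its transition matrix $\Phi\ge0$ over each piece satisfies $\Phi\one\le\one/2$. It is therefore exponentially stable, uniformly in $\sigma$ and in the initial time. Variation of constants gives a gain pair for it, and it dominates \eqref{eq:sys}.
\end{proof}

\subsection{A hierarchy of linear programs}

Subdivide $[\Tmin,\Tmax]$ into finitely many closed intervals, called cells. A \emph{letter} consists of a mode and a cell. For $m\ge0$, a \emph{word} is a string of letters $v=(v_{-m},\dots,v_m)$. We write $\Theta_v$ for the cell of $v_0$ and $\bar\theta_v:=\max\Theta_v$. We write $v'\to v$ if $v_j=v'_{j+1}$ for $-m\le j<m$.

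The unknowns are a scalar $\eps>0$, bounded measurable functions $\mu_{v\nu}:[0,\bar\theta_v]\to\mathbb R^n_{\ge0}$ and vectors $\pi_{v\nu}\in\mathbb R^n_{\ge0}$, such that $\zeta_v:=\sum_\nu\mu_{v\nu}$ is absolutely continuous and $\sum_\nu\pi_{v\nu}=\zeta_v(0)$. The conditions are
\begin{subequations}\label{eq:LP}
\begin{align}
\dot\zeta_v(\tau)^T+\textstyle\sum_\nu\mu_{v\nu}(\tau)^TA_\nu(\tau)+\one^TC_c&\le0,\label{eq:LPa}\\
\textstyle\sum_\nu\mu_{v\nu}(\tau)^TB_\nu(\tau)+\one^TF_c-\gamma\one^T&\le0,\label{eq:LPb}\\
\textstyle\sum_\nu\pi_{v\nu}^TJ_\nu-\zeta_{v'}(\theta)^T+\one^TC_d+\eps\one^T&\le0,\label{eq:LPc}\\
\textstyle\sum_\nu\pi_{v\nu}^TD_\nu+\one^TF_d-\gamma\one^T&\le0,\label{eq:LPd}
\end{align}
\end{subequations}
for all $v'\to v$, $\tau\in[0,\bar\theta_v]$ and $\theta\in\Theta_{v'}$, with the matrices of the mode of $v_0$. For one index $\nu$, one mode, one cell and $m=0$, these are the conditions of \cite[Theorem 5]{Briat}.

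We first solve a finite-horizon version, in which time indices take the place of words.

\begin{lemma}\label{lem:dual}
Let $(\gamma,\beta)$ be a gain pair, $m\ge1$ and $\sigma$ a sequence. There exist functions $\mu_{k\nu}\ge0$ on $[0,T_k]$, $0\le k<m$, and vectors $\pi_{k\nu}\ge0$, $1\le k\le m$, with the following properties, where $\zeta_k:=\sum_\nu\mu_{k\nu}$ and $\zeta_m(0):=0$.
\begin{enumerate}[(a)]
\item We have $\sum_\nu\pi_{k\nu}=\zeta_k(0)$, and \eqref{eq:LPa}, \eqref{eq:LPc} hold with equality for $(v',v,\theta,\eps)=(k-1,k,T_{k-1},0)$.
\item The inequalities \eqref{eq:LPb}, \eqref{eq:LPd} hold for $v=k$, and $\zeta_0(0)\le\beta\one$.
\end{enumerate}
The $\zeta_k$ have a Lipschitz constant that depends only on the system and on $m$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of nonnegative $(\zeta,\mu,\pi)$ satisfying (a). Since $0\le\mu_{k\nu}\le\zeta_k$ and $0\le\pi_{k\nu}\le\zeta_k(0)$, Gr\"onwall's inequality, applied backward from $\zeta_m(0)=0$, bounds $\zeta$ and $\dot\zeta$ in terms of the system and $m$. Thus $\mathcal X$ is a bounded closed convex subset of a Hilbert space (with $\zeta_k\in H^1$ and $\mu_{k\nu}\in L_2$), hence weakly compact. For bounded nonnegative $(x_0,w)$ supported on the horizon, let
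\[
f:=(\zeta_0(0)-\beta\one)^Tx_0+\sum_{k=0}^{m-1}\int_0^{T_k}g_k(\tau)w_c(t_k+\tau)\,d\tau+\sum_{k=1}^m g_k^dw_d(k),
\]
where $g_k$ and $g_k^d$ are the left-hand sides of \eqref{eq:LPb} and \eqref{eq:LPd}.

Given $(x_0,w)$, take a selection attaining the minima along the solution. Let $\mu_{k\nu}$ and $\pi_{k\nu}$ retain the entries of $\zeta_k$ and $\zeta_k(0)$ for which $\nu$ is selected, their other entries being zero. Then (a) is a linear positive system in backward time, whose solution is a point of $\mathcal X$. Adding the variations of $\zeta_k^Tx$ over the flows and jumps shows that, at this point,
\[
f=\hn{z}_m-\gamma\hn{w}_m-\beta\|x_0\|\le0 .
\]
By the minimax theorem, a single point of $\mathcal X$ satisfies $f\le0$ for all $(x_0,w)$. This is (b).
\end{proof}

\subsection{Stability and gain under range dwell-time}

\begin{theorem}\label{th:analysis}
For any $\bar\gamma>0$, the following are equivalent:
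\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is stable and its gain is less than $\bar\gamma$.
\item The conditions \eqref{eq:LP} are feasible for some $m$, some subdivision and some $\gamma\in(0,\bar\gamma)$.
\end{enumerate}
Moreover, a stable system has constants $m_0,c$ with the following property. For each gain pair $(\gamma,\beta)$, each $m\ge m_0$ and each sufficiently fine subdivision, \eqref{eq:LP} holds strictly, with positive polynomials $\mu_{v\nu}$, when $\gamma$ is replaced by $\gamma+c(1+\beta)/m$.
\end{theorem}
\begin{proof}
Assume (b). Extend $\sigma$ arbitrarily to negative indices, encode it by letters, and let $v^k$ be the word centered at $k$. Put $V(t):=\zeta_{v^k}(t-t_k)^Tx(t)$ on $(t_k,t_{k+1}]$. Since $\mu_{v\nu}\ge0$, we have $\zeta_v^T\dot x\le\sum_\nu\mu_{v\nu}^T(A_\nu x+B_\nu w_c)$, and similarly at jumps. Hence
\[
\dot V+\|z_c\|\le\gamma\|w_c\|,\qquad V(t_k^+)-V(t_k)+\|z_d(k)\|+\eps\|x(t_k)\|\le\gamma\|w_d(k)\| .
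\]
Summing, as in \cite{Briat}, gives $\hn z+\eps\sum_{k\ge1}\|x(t_k)\|\le\gamma\hn w+\max_v\zeta_v(0)^Tx_0$. As the dwell-times are bounded, (a) follows.

It remains to prove the last assertion, which shows that (a) implies (b).

\emph{Step 1: averaging.} Represent each letter by its mode and the right endpoint of its cell. For each string of $m+1$ letters, fix a solution given by Lemma \ref{lem:dual}. For a word $v$ and $0\le j\le m$, let the superscript $j$ refer to the solution attached to $(v_{-j},\dots,v_{m-j})$, in which $v_0$ has index $j$. Define
\[
\mu_{v\nu}:=\frac1m\sum_{j=0}^{m-1}\mu^j_{j\nu},\qquad \pi_{v\nu}:=\frac1m\sum_{j=1}^{m}\pi^j_{j\nu},
\]
and add $\zeta^0_0(0)/m$ to $\pi_{v1}$. Then $\sum_\nu\pi_{v\nu}=\zeta_v(0)$ because $\zeta^m_m(0)=0$. Also, $v'\to v$ implies $\zeta_{v'}=\frac1m\sum_{j=1}^m\zeta^j_{j-1}$. Averaging the relations of Lemma \ref{lem:dual} therefore gives \eqref{eq:LP} with $\eps=0$ and $\theta=\bar\theta_{v'}$, except for the contribution of the added vector. This contribution is at most $(c_0\beta/m)\one^T$, where $c_0$ bounds the column sums of $J_1$ and $D_1$ in all modes. By the Lipschitz bound of Lemma \ref{lem:dual}, letting $\theta$ range over $\Theta_{v'}$ costs at most $1/(2m)$ when the subdivision is fine enough.

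\emph{Step 2: smoothing.} Replace $\mu_{v\nu}(\tau)$ by $\int_0^1\mu_{v\nu}((1-h)\tau+h\bar\theta_vs)\varphi(s)\,ds$, where $\varphi$ is a smooth probability density with compact support in $(0,1)$. Since $\mu_{v\nu},\dot\zeta_v$ are bounded and $A_\nu,B_\nu$ are uniformly continuous, the change in $\zeta_v$ and the loss in \eqref{eq:LP} tend to zero uniformly as $h\to0$. Add a small positive constant to each $\mu_{v\nu}$, so that $\zeta_v(0)$ exceeds its former value, and approximate in $C^1$ by polynomials. Add the increase of $\zeta_v(0)$ to $\pi_{v1}$. We obtain unknowns with positive polynomial $\mu_{v\nu}$ for which, with $\eps=0$, every left-hand side in \eqref{eq:LP} is at most $\eta\one^T$, where $\eta:=(c_0\beta+1)/m$.

\emph{Step 3: removing the residual.} By Lemma \ref{lem:stab}, the outputs $z_c=x$, $z_d(k)=x(t_k)$ have a gain pair $(\gamma_0,\beta_0)$. Apply Steps 1 and 2 to them with $m\ge m_0:=2(c_0\beta_0+1)$. For this second family of unknowns, the terms that are linear in $(\mu,\pi)$ add up to at most $-\one^T/2$ in \eqref{eq:LPa} and \eqref{eq:LPc}, and to at most $(\gamma_0+1/2)\one^T$ in \eqref{eq:LPb} and \eqref{eq:LPd}. Add $6\eta$ times this family to the first one. Then \eqref{eq:LP} holds strictly with $\eps=\eta$ and with $\gamma+(6\gamma_0+5)\eta$ in place of $\gamma$.
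\end{proof}

The order $1/m$ cannot be improved.

\begin{proposition}
There is a stable system \eqref{eq:sys} with gain pair $(1,1)$ for which \eqref{eq:LP} implies $\gamma\ge1+1/(2m+3)$, for every $m$ and every subdivision.
\end{proposition}
\begin{proof}
Take three modes $0,1,2$, with $\dot x=0$, $z_c=0$, $z_d=x_3$ and $w_d=(w_1,w_2)$. The jumps are $x_1^+=w_1$, $x_2^+=w_2$ and
\[
x_3^+=\min(w_1+x_2,\ w_2+x_1)\ \text{ in mode }0,\qquad x_3^+=w_\iota\ \text{ in mode }\iota\in\{1,2\}.
\]
Free solutions vanish after two jumps. In mode $0$, select $w_\iota+x_{3-\iota}$, where $\iota$ is the latest nonzero mode (or $1$ if there is none). Each entry of $x_0$ and of each $w_d(k)$ then reaches the output at most once, so $(1,1)$ is a gain pair.

Now follow the words $v^k$ of a two-sided sequence with a constant cell, with $\iota_0=1$ and with all other modes zero. Let $a_0$ be the third entry of $\zeta_{v^0}(0)$. For $k\ge1$, let $a_k,a_k'$ be the third entries of $\pi_{v^k1},\pi_{v^k2}$. By \eqref{eq:LPa} and \eqref{eq:LPc}, $a_0\ge1$, $a_k+a_k'\ge1$, and the first entry of $\zeta_{v^k}(0)$ is at least $a'_{k+1}$. So \eqref{eq:LPd} gives $a_k+a'_{k+1}\le\gamma$, whence $a_{k+1}\ge a_k-(\gamma-1)$. For $k>m$ the word is constant, with values $a,a'$. Thus $a+a'\le\gamma$ and $a\ge1-(m+1)(\gamma-1)$. Taking $\iota_0=2$ gives the same lower bound for $a'$, and the claim follows.
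\end{proof}

\section{$L_1/\ell_1$ interval observation of linear impulsive systems}\label{sec:obs}

We now turn to the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+E_cw_c,& y_c&=C_cx+F_cw_c,\\
x(t_k^+)&=Jx(t_k)+E_dw_d(k),& y_d(k)&=C_dx(t_k)+F_dw_d(k),\quad k\ge1,
\end{aligned}
\end{equation}
with state $x\in\mathbb R^n$, locally integrable disturbance $w$ and measurement $y$. No sign assumption is made. Some modes may be declared \emph{idle}. In such a mode $J=I$, the matrices $E_d,C_d,F_d$ and the discrete-time weights vanish, and observers do not jump.

\subsection{Proposed interval observer}

Fix constant matrices $H$ and $G=(G_c,G_d)$. Given a bound $\bar w\ge Gw$, the observer must maintain a bound $\xi\ge Hx$. We set $e:=\xi-Hx$ and $\delta:=\bar w-Gw$. The upper observer of \cite{Briat} corresponds to $H=I$, $G=(I,I)$. The lower one corresponds to $H=-I$, $G=(-I,-I)$ and leads to the same error dynamics.

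\begin{define}
An \emph{$(H,G)$-observer with constant $\kappa$} assigns to each $\sigma$ a system
\[
\dot\xi=\phi(t,\xi,\bar w_c,y_c),\qquad \xi(t_k^+)=\psi_k(\xi(t_k),\bar w_d(k),y_d(k))
\]
that preserves $e\ge0$, from any initial time and state, whenever $\delta\ge0$. The function $\phi$ is measurable and locally bounded in $t$. Each component of $\phi(t,\cdot)$ and of $\psi_k$ is $\kappa$-Lipschitz for the 1-norm.
\end{define}

Such an observer may be nonlinear and may depend on the future of $\sigma$. The observers of \cite{Briat} with bounded gains are of this type. Given nonnegative weights $W=(W_c,W_d)$, stability and gain are defined as in Definition \ref{def:gain}, with $(e,\delta,We)$ in place of $(x,w,z)$ and for all trajectories of the plant.

\begin{problem}\label{pb}
Given $\bar\gamma>0$, find a stable $(H,G)$-observer whose gain is less than $\bar\gamma$.
\end{problem}

Let $\mathcal P_c^\kappa$ and $\mathcal P_d^\kappa$ be the polytopes of triples $(\Lambda,B,L)$ with entries in $[-\kappa,\kappa]$ that satisfy, respectively,
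\[
\begin{array}{llll}
\Lambda H+LC_c=HA,& BG_c+LF_c=HE_c,& \Lambda\text{ Metzler},& B\ge0,\\
\Lambda H+LC_d=HJ,& BG_d+LF_d=HE_d,& \Lambda\ge0,& B\ge0 .
\end{array}
\]
In idle modes we set $\mathcal P_d^\kappa:=\{(I,0,0)\}$. These constraints do not couple different rows. We use the observer
\begin{equation}\label{eq:obs}
\dot\xi=\min_{\mathcal P_c^\kappa}\,[\Lambda\xi+B\bar w_c+Ly_c],\qquad
\xi(t_k^+)=\min_{\mathcal P_d^\kappa}\,[\Lambda\xi(t_k)+B\bar w_d(k)+Ly_d(k)],
\end{equation}
which applies the minimum of \cite{Ito} to all admissible triples. It involves no timer, no dwell-time bound and no weight. Its error obeys
\begin{equation}\label{eq:err}
\dot e=\min_{\mathcal P_c^\kappa}\,[\Lambda e+B\delta_c],\qquad e(t_k^+)=\min_{\mathcal P_d^\kappa}\,[\Lambda e(t_k)+B\delta_d(k)] .
\end{equation}
The minima can be restricted to vertices, so \eqref{eq:err} has the form \eqref{eq:sys}.

\begin{proposition}\label{prop:least}
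Suppose that an $(H,G)$-observer with constant $\kappa$ exists. Then $\mathcal P_c^\kappa$ and $\mathcal P_d^\kappa$ are nonempty. For the same signals and initial state, the error of \eqref{eq:obs} is at all times componentwise at most the error of that observer.
\end{proposition}
\begin{proof}
By Lipschitz continuity and density, almost every $t$ is a Lebesgue point of $\phi(\cdot,\chi)$ for all $\chi$. Start at such a time with any $x,w$ and any $e,\delta\ge0$ such that $e_j=0$, and keep $w,\delta$ constant. The right derivative of $e_j$ must be nonnegative. Writing $H_j$ for the $j$-th row of $H$, this means
\[
\phi_j(t,\chi')\ge H_j(Ax+E_cw),\qquad \chi':=\col(Hx+e,\ G_cw+\delta,\ C_cx+F_cw).
\]
Hence, for every $\chi$,
\[
\phi_j(t,\chi)\ge\sup_{x,w,e,\delta}\ \min_{|a|\le\kappa\one^T}\,[H_j(Ax+E_cw)+a(\chi-\chi')].
\]
Exchange the supremum and the minimum by the minimax theorem. For a fixed row $a$, the supremum equals $a\chi$ if $a$ satisfies the constraints on the $j$-th row of $\mathcal P_c^\kappa$, and $+\infty$ otherwise. So $\mathcal P_c^\kappa$ is nonempty and $\phi$ dominates the vector field of \eqref{eq:obs}. The same argument without the restriction $e_j=0$ applies to $\psi_k$. The comparison principle and the monotonicity of the jump map of \eqref{eq:obs} conclude the proof.
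\end{proof}

\subsection{Range dwell-time result in prescribed coordinates}

For each word $v$, the unknowns are an absolutely continuous diagonal matrix $X_v(\tau)\succ0$, bounded measurable matrices $Y_v(\tau),Z_v(\tau),U_v(\tau)$ and constant matrices $Y_v^d,Z_v^d,U_v^d$. There is also a scalar $\eps>0$. We require $Y_v$ to be Metzler, $Z_v,Y_v^d,Z_v^d$ to be nonnegative, and
\begin{equation}\label{eq:design}
\begin{aligned}
&Y_vH+U_vC_c=X_vHA,&&Z_vG_c+U_vF_c=X_vHE_c,\\
&Y_v^dH+U_v^dC_d=X_v(0)HJ,&&Z_v^dG_d+U_v^dF_d=X_v(0)HE_d,\\
&\one^T[\dot X_v+Y_v]+\one^TW_c\le0,&&\one^TZ_v\le\gamma\one^T,\\
&\one^T[Y_v^d-X_{v'}(\theta)+\eps I]+\one^TW_d\le0,\quad&&\one^TZ_v^d\le\gamma\one^T
\end{aligned}
\end{equation}
for all $v'\to v$, $\tau\in[0,\bar\theta_v]$ and $\theta\in\Theta_{v'}$. In idle modes, $(Y_v^d,Z_v^d,U_v^d)=(X_v(0),0,0)$. For $H=I$, $G=(I,I)$, one mode, one cell and $m=0$, eliminating $Y,Z,Y^d,Z^d$ gives the conditions of \cite[Theorem 11]{Briat}.

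\begin{theorem}\label{th:design}
The following are equivalent:
\begin{enumerate}[(a)]
\item Problem \ref{pb} has a solution.
\item The conditions \eqref{eq:design} are feasible for some $m$, some subdivision and some $\gamma\in(0,\bar\gamma)$.
\item The observer \eqref{eq:obs} solves Problem \ref{pb} for all large $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). By Proposition \ref{prop:least}, the system \eqref{eq:err} with output $We$ is stable, with gain less than $\bar\gamma$, for some $\kappa$. Theorem \ref{th:analysis} gives a solution of \eqref{eq:LP} for it with $\zeta_v>0$. Let $(\Lambda_\nu,B_\nu,L_\nu)$ be the vertices of $\mathcal P_c^\kappa$, and set
\[
X_v:=\diag(\zeta_v),\qquad [Y_v\ Z_v\ U_v]:=\textstyle\sum_\nu\diag(\mu_{v\nu})[\Lambda_\nu\ B_\nu\ L_\nu].
\]
Define $[Y_v^d\ Z_v^d\ U_v^d]$ likewise from $\pi_{v\nu}$ and the vertices of $\mathcal P_d^\kappa$. This proves (b).

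Assume (b). The matrices $X_v^{-1}[Y_v\ Z_v\ U_v]$ and $X_v(0)^{-1}[Y_v^d\ Z_v^d\ U_v^d]$ are bounded, so they lie in $\mathcal P_c^\kappa$ and $\mathcal P_d^\kappa$ for all large $\kappa$. Write them as convex combinations of vertices, using a triangulation so that the coefficients are measurable in $\tau$. Multiplying the coefficients by $X_v\one$ and $X_v(0)\one$, respectively, gives a solution $\mu,\pi$ of \eqref{eq:LP} for \eqref{eq:err}. Theorem \ref{th:analysis} yields (c), which implies (a).
\end{proof}

\begin{remark}
The usual formula $L=X_v^{-1}U_v$ would need the next $m$ dwell-times. The observer \eqref{eq:obs} does at least as well without them, which is why the larger class of storage functions can be used for design. By Proposition \ref{prop:least}, for each $\kappa$ it is also optimal for any criterion that is monotone in the error, such as the $L_\infty/\ell_\infty$-gain.
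\end{remark}

\subsection{Range dwell-time result for arbitrary estimators}

We now drop all structural restrictions. An \emph{estimator} is any rule that takes $\sigma$, bounds $x_0^-\le x_0\le x_0^+$ and $w^-\le w\le w^+$, and the measurements strictly before $t$, and returns $x^\pm(t)$, measurable in $t$, such that $x^-(t)\le x(t)\le x^+(t)$ for all trajectories compatible with these data. It is \emph{stable} if $x^+-x^-\to0$ whenever $w^+=w^-$. Given nonnegative weights $M=(M_c,M_d)$, its \emph{gain} is the infimum of the $\gamma\ge0$ for which some $\beta$ satisfies
\[
\hn{M(x^+-x^-)}\le\gamma\hn{w^+-w^-}+\beta\|x_0^+-x_0^-\|
\]
for all $\sigma$ and all data. The two observers of \cite{Briat} form an estimator, and adding their gain inequalities gives this one with the same $\gamma$.

The plant is \emph{detectable} if, for every $\sigma$, $w=0$ and $y=0$ imply $x(t)\to0$. For a nonnegative $\rho=(\rho_0,\rho_w)$ with $\rho_w=(\rho_c,\rho_d)$ and $\|\rho\|:=\|\rho_0\|+\hn{\rho_w}<\infty$, define the radius\footnote{Within a flow interval, the increase of $r_i$ is bounded by the integral of an integrable function. So $r_i$ is the sum of a nonincreasing and a continuous function there, and is measurable.}
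\[
r_i(t;\rho):=\sup\{x_i(t):\ |x_0|\le\rho_0,\ |w|\le\rho_w,\ y=0\text{ before }t\}.
\]

Let the rows of $H_N$ be the nonzero points $p$ of $2^{-N}\mathbb Z^n\cap[-N,N]^n$. We write $\xi(t,p)$ and $e(t,p)$ for the corresponding components. Take $G_c,G_d$ of the form $\col(I,-I)$ and $\bar w=\col(w^+,-w^-)$, so that $\delta=\col(\delta^+,\delta^-)$ with $\delta^+=w^+-w$ and $\delta^-=w-w^-$. The state bounds are $x_i^+(t)=\xi(t,b_i)$ and $x_i^-(t)=-\xi(t,-b_i)$. Hence $x^+-x^-=Se$, where $(Se)_i:=e(b_i)+e(-b_i)$, and we take $W=(M_cS,M_dS)$. Let $\mathcal O_N$ be the observer \eqref{eq:obs} with these data and $\kappa=4^N$.

\begin{theorem}\label{th:main}
Assume that, in every mode,
\begin{equation}\label{eq:noise}
\im C_c\subset\im F_c,\qquad \im C_d\subset\im F_d .
\end{equation}
For any $\bar\gamma>0$, the following are equivalent:
\begin{enumerate}[(a)]
\item Some stable estimator has gain less than $\bar\gamma$.
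\item The conditions \eqref{eq:design} with $H=H_N$ are feasible for some $N$, some $m$, some subdivision and some $\gamma\in(0,\bar\gamma)$.
\item The observer $\mathcal O_N$ solves Problem \ref{pb} for all large $N$.
\item The plant is detectable, and there are $\gamma\in(0,\bar\gamma)$ and $\beta\ge0$ such that $\hn{Mr(\cdot;\rho)}\le\gamma\hn{\rho_w}+\beta\|\rho_0\|$ for all $\sigma$ and $\rho$.
\end{enumerate}
Without assuming \eqref{eq:noise}, statement (b) holds for some $\bar\gamma$ if and only if the plant is detectable.
\end{theorem}

Condition \eqref{eq:noise} holds, for instance, if $F_c$ and $F_d$ have full row rank. The proof compares both $r$ and $Se$ with a relaxed radius $R$, in which the measurement is tested against finitely many functions.

Fix a horizon $K$. Below, $c$ denotes constants that depend only on the plant, the weights and $\Tmin,\Tmax$, while $c_K$ may also depend on $K$. Divide each of the first $K$ flow intervals into $Q$ equal steps and put $h:=\Tmax/Q$. Let $\varphi_a$ be the piecewise linear hat functions of these grids, each restricted to its own flow interval. They sum to one, their supports have length at most $2h$, and $\int\varphi_a\ge\Tmin/(2Q)$. The operator
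\[
\Pi f:=\sum_a\varphi_a\,\frac{\int\varphi_af}{\int\varphi_a}
\]
has a symmetric nonnegative kernel and preserves constants and integrals. It averages only over points of the same flow interval at distance at most $2h$.

For $t\le t_K$, let $\mathcal U_t$ be the set of row-valued signals $u=(u_c,u_d)$ of the following form. The function $u_c=\sum_a\varphi_au_a$ involves only hats supported in $[0,t]$, $u_d(k)$ is defined for $0<t_k<t$, and all entries of $u_a$ and $u_d(k)$ lie in $[-h^{-2},h^{-2}]$. With $\langle u,y\rangle:=\int_0^tu_cy_c+\sum_{0<t_k<t}u_d(k)y_d(k)$, set
\begin{align*}
P_t(y)&:=\max_{u\in\mathcal U_t}\langle u,y\rangle=h^{-2}\Big(\sum_a\Big\|\int\varphi_ay_c\Big\|+\sum_k\|y_d(k)\|\Big),\\
R_i(t;\rho)&:=\sup\{x_i(t)-P_t(y):\ |x_0|\le\rho_0,\ |w|\le\rho_w\},
\end{align*}
where the sums run over the indices used in $\mathcal U_t$. The function $R_i$ is piecewise continuous in $t$, and $0\le R_i\le c_K\|\rho\|$.

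\begin{lemma}\label{lem:relax}
Assume \eqref{eq:noise}. For each $\sigma$ and $\rho$ there is $\tilde\rho$ with $\tilde\rho_0=\rho_0$ such that
\[
\hn{\tilde\rho_w}\le\hn{\rho_w}+c_Kh\|\rho\|,\qquad \hn{MR(\cdot;\rho)}_K\le\hn{Mr(\cdot;\tilde\rho)}_K+c_Kh\|\rho\| .
\]
\end{lemma}
\begin{proof}
By homogeneity, let $\|\rho\|=1$. Put $\omega(s):=h+\int_{|s'-s|\le2h}\|\rho_c(s')\|\,ds'$, so that $\int_0^{t_K}\omega\le c_Kh$. Take a trajectory $(x,w,y)$ admissible for $R_i(t;\rho)$ with $x_i(t)-P_t(y)\ge0$. Then $P_t(y)\le c_K$. Within a flow interval, $\|x(s')-x(s)\|\le c_K\omega(s)$ for $|s'-s|\le2h$, so $\|\Pi x-x\|\le c_K\omega$.

Let $(\tilde x,\tilde y)$ be the response to $(x_0,\Pi w_c,w_d)$. Let $\Gamma(s,s')$ be the impulse response from $w_c(s')$ to $x(s)$, extended by zero for $s'>s$. Since $\Pi$ is symmetric,
\[
\tilde x(s)-x(s)=\int\big(\Pi\Gamma(s,\cdot)-\Gamma(s,\cdot)\big)w_c .
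\]
On each flow interval, $\Gamma(s,\cdot)$ is bounded and Lipschitz with constant $c_K$, apart from a discontinuity at $s$. Hence $\|\tilde x(s)-x(s)\|\le c_K\omega(s)$. At $s=t_k$ the discontinuity is at an endpoint, and the bound improves to $c_Kh$.

Put $t':=t$ if $t$ is an impulse time, and $t':=t-2h$ if $t\in(t_k+2h,t_{k+1})$. Every hat that is nonzero somewhere before $t'$ is supported in $[0,t]$. Before $t'$, the bound on $P_t(y)$ therefore gives $\|\Pi y_c\|\le c_Kh$ and $\|y_d(k)\|\le c_Kh$. Since $\tilde y_c=\Pi y_c+C_c(\tilde x-\Pi x)$, it follows that $\|\tilde y_c\|\le c_K\omega$ and $\|\tilde y_d(k)\|\le c_Kh$ before $t'$.

Let $\hat x$ be the trajectory from $\hat x(0)=0$ under the feedback
\[
\hat w_c=-F_c^\dagger(\tilde y_c+C_c\hat x),\qquad \hat w_d(k)=-F_d^\dagger(\tilde y_d(k)+C_d\hat x(t_k)),
\]
applied before $t'$. By \eqref{eq:noise}, its output is $-\tilde y$ there. Gr\"onwall's inequality gives $\|\hat x\|\le c_Kh$, and then $\|\hat w_c\|\le c_K\omega$ and $\|\hat w_d(k)\|\le c_Kh$. So $\tilde x+\hat x$ is admissible for $r_i(t';\tilde\rho)$, where
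\[
\tilde\rho_c:=\Pi\rho_c+c_K\omega\one,\qquad\tilde\rho_d:=\rho_d+c_Kh\one
\]
on the horizon and $\tilde\rho_w:=0$ afterwards. This $\tilde\rho$ does not depend on $t$, $i$ or the trajectory, and it satisfies the first inequality. We have shown that
\[
R_i(t_k;\rho)\le r_i(t_k;\tilde\rho)+c_Kh,\qquad R_i(t;\rho)\le r_i(t-2h;\tilde\rho)+c_K\omega(t-2h)
\]
for $t\in(t_k+2h,t_{k+1})$. The remaining times have measure at most $2Kh$. Summing and integrating proves the second inequality.
\end{proof}

We next record some bounds for $\mathcal O_N$. Write $\|e\|_*:=\max_pe(p)/\|p\|$ and $[q,\delta]:=q_+\delta^++q_-\delta^-$. Let $u$ be a row vector and let $pA-uC_c=\sum_{p'}\lambda_{p'}p'$, with $\lambda_{p'}\ge0$ for $p'\ne p$. Then \eqref{eq:err} gives
\begin{equation}\label{eq:row}
\dot e(p)\le\textstyle\sum_{p'}\lambda_{p'}e(p')+[pE_c-uF_c,\delta_c],
\end{equation}
provided that the coefficients are at most $4^N$ in modulus. The analogous bound holds at non-idle jumps, with all $\lambda_{p'}\ge0$. All coefficients used below are $O(2^N)$, so the proviso holds for large $N$.

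Take $u=0$ and $0\le\vartheta\le N$, write $pA=-\vartheta p+(\vartheta p+pA)$, and expand $\vartheta p+pA$ and $pJ$ on the rows $\pm b_j$. This shows that the polytopes are nonempty and that
\begin{align*}
\dot e(p)&\le-\vartheta e(p)+\|p\|\big((\vartheta+c)\|Se\|+c\|\delta_c\|\big),\\
e(t_k^+,p)&\le c\|p\|\big(\|Se(t_k)\|+\|\delta_d(k)\|\big)\quad\text{at non-idle jumps.}
\end{align*}
With $\vartheta=0$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:apriori}
\|e(t)\|_*\le c_K(\|e_0\|_*+\hn\delta_K)\qquad\text{up to }t=t_K^+.
\end{equation}
Using only $p=\pm b_j$, it also gives $\|Se\|\le c\,a_k$ on $(t_k,t_{k+1}]$, where $\delta_d(0):=0$ and
\[
a_k:=\|Se(t_k)\|+\|\delta_d(k)\|+\|\delta_d(k+1)\|+\int_{t_k}^{t_{k+1}}\|\delta_c\| .
\]
Taking $\vartheta=N$ then yields, whether or not the mode $\iota_{k+1}$ is idle,
\begin{equation}\label{eq:filter}
\|e(t_{k+1}^+)\|_*\le\exp(-N\Tmin)\|e(t_k^+)\|_*+c\,a_k .
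\end{equation}
None of these constants depends on $N$.

\begin{lemma}\label{lem:grid}
Fix $K$, $Q$ and $\eta>0$. For all large $N$, every error trajectory of $\mathcal O_N$ satisfies
\[
Se(t)\le R(t;\rho)+\eta\|\rho\|\one,\qquad 0<t\le t_K,
\]
where $\rho_0:=2\|e_0\|_*\one$ and $\rho_w:=\delta^++\delta^-$.
\end{lemma}
\begin{proof}
Let $\|\rho\|=1$ and $\Delta:=2^{-N}$. The constants in $O(\cdot)$ depend on $K$ and $Q$, but not on $N$, $\sigma$, $t$ or the data. By the minimax theorem, there is $u\in\mathcal U_t$ such that $R_i(t;\rho)=\sup_{x_0,w}[x_i(t)-\langle u,y\rangle]$. Define a row vector $\hat p$ backward in time by
\[
\hat p(t)=b_i,\qquad-\dot{\hat p}=\hat pA-u_cC_c,\qquad\hat p(t_k)=\hat p(t_k^+)J-u_d(k)C_d,
\]
and put $q_c:=\hat pE_c-u_cF_c$ and $q_d(k):=\hat p(t_k^+)E_d-u_d(k)F_d$. Then $u,\hat p=O(1)$. Differentiating $\hat px$ gives $x_i(t)-\langle u,y\rangle=\hat p(0)x_0+\langle q,w\rangle$, so
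\[
R_i(t;\rho)=2\|\hat p(0)\|\,\|e_0\|_*+\langle|q|,\rho_w\rangle .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
e(t,b_i)\le\|\hat p(0)\|\,\|e_0\|_*+\langle q_+,\delta^+\rangle+\langle q_-,\delta^-\rangle+O(\Delta^{1/4}).
\end{equation}
Indeed, the same argument applies to $(-b_i,-u)$, and adding the two bounds gives the lemma.

Add $p=0$ to the grid, with $e(s,0):=0$. The bound \eqref{eq:row} and its jump analogue hold trivially at this point. Let $a$ bound the spectral norms of the matrices $A$, and set
\[
\alpha(s):=\Delta^{-1/2}\exp(2as),\qquad g(s):=\max_p\big[e(s,p)-\alpha(s)\|p-\hat p(s)\|_2^2\big].
\]
A grid point nearest to $\hat p(s)$ shows that $g\ge-O(\Delta^{3/2})$. By \eqref{eq:apriori}, a maximizer $p$ therefore satisfies $\Delta^{-1/2}\|p-\hat p\|_2^2=O(1+\|p-\hat p\|_2)$. Hence $p-\hat p=O(\Delta^{1/4})$, and for large $N$ the neighbors of $p$ belong to the grid.

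During flows, let $f:=pA-u_cC_c$ and $p^j:=p+\Delta\sgn(f_j)b_j$, so that $f=\sum_j|f_j|(p^j-p)/\Delta$. By maximality,
\[
e(p^j)-e(p)\le\alpha\big(2\Delta\sgn(f_j)(p-\hat p)_j+\Delta^2\big).
\]
Thus \eqref{eq:row} gives
\[
\dot e(p)\le2\alpha f(p-\hat p)^T+\alpha\Delta\|f\|+[pE_c-u_cF_c,\delta_c].
\]
The function $g$ is absolutely continuous on flow intervals, and almost everywhere its derivative is that of any maximizing term. Since $f+\dot{\hat p}=(p-\hat p)A$, we obtain
\begin{align*}
\dot g&\le2\alpha(p-\hat p)A(p-\hat p)^T-2a\alpha\|p-\hat p\|_2^2+\alpha\Delta\|f\|+[pE_c-u_cF_c,\delta_c]\\
&\le[q_c,\delta_c]+O(\Delta^{1/4})(1+\|\delta_c\|).
\end{align*}

At idle jumps $g$ is unchanged. At other jumps, let $p$ be a maximizer at $t_k^+$ and let $p'$ be a grid point nearest to $\hat p(t_k)$. Then $pJ-u_d(k)C_d=p'+O(\Delta^{1/4})$. Expand the remainder on the rows $\pm b_j$ and use \eqref{eq:apriori}. This gives
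\[
g(t_k^+)\le e(t_k^+,p)\le e(t_k,p')+[q_d(k),\delta_d(k)]+O(\Delta^{1/4}),
\]
and $e(t_k,p')\le g(t_k)+O(\Delta^{3/2})$. Finally, $g(0)\le\|\hat p(0)\|\,\|e_0\|_*+O(\Delta^{1/4})$ and $e(t,b_i)\le g(t)$. Adding the increments of $g$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem \ref{th:design}, (c) implies (b), and (b) gives an observer \eqref{eq:obs} that solves Problem \ref{pb}. Initialize it by $\xi(0,p)=\max\{px:x_0^-\le x\le x_0^+\}$. Then $\|e_0\|_*\le\|x_0^+-x_0^-\|$ and $\hn\delta=\hn{w^+-w^-}$, which proves (a).

Assume (a), and give the estimator the bounds $\pm\rho$ and the measurement $y=0$. The set of compatible trajectories is symmetric, so $x^+-x^-\ge2r$. This gives the inequality in (d). Taking $\rho_w=0$ gives detectability.

We prove that (d) implies (c) in three steps. The first two use only detectability.

\emph{Step 1: some $\mathcal O_{N_0}$ is stable.} Consider plant trajectories with $w=0$. There is $K_1$ such that, if $y=0$ before $t_{K_1}$, then $\|x(t_k^+)\|\le\|x_0\|/2$ for some $1\le k<K_1$. Otherwise, compactness of the set of pairs $(\sigma,x_0)$ with $\|x_0\|=1$ would give a trajectory with $y=0$ and $\|x(t_k^+)\|\ge1/2$ for all $k$. Given $\eta>0$, iteration yields $K$ such that $y=0$ before $t_K$ implies $\|x(t_K)\|\le\eta\|x_0\|/2$. The continuous function
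\[
\Upsilon:=\int_0^{t_K}\|y_c\|+\sum_{1\le k<K}\|y_d(k)\|
\]
is thus positive on the compact set where $\|x_0\|=1$ and $\|x(t_K)\|\ge\eta$. Hence $\|x(t_K)\|\le\eta\|x_0\|+c_1\Upsilon$ for some $c_1$ and all $(\sigma,x_0)$.

Since $y_c$ is Lipschitz on flow intervals, we have $\|y_c-\Pi y_c\|\le c_Kh\|x_0\|$, so $\Upsilon\le h^2P_{t_K}(y)+c_Kh\|x_0\|$. For large $Q$ it follows that $R(t_K;\rho)\le2\eta\|\rho_0\|\one$ whenever $\rho_w=0$. For $\delta=0$ and large $N$, Lemma \ref{lem:grid} then gives $\|Se(t_K)\|\le6n^2\eta\|e_0\|_*$. By \eqref{eq:apriori} and \eqref{eq:filter},
\[
\|e(t_{K+1}^+)\|_*\le\big(c_K\exp(-N\Tmin)+c\eta\big)\|e_0\|_* .
\]
Choose $\eta$ with $c\eta\le1/4$, then $K$ and $Q$, and then $N=N_0$ so that this factor is at most $1/2$. Iterating shows that $\mathcal O_{N_0}$ is stable.

\emph{Step 2: a bound uniform in $N$.} Let $N\ge N_0$. Every admissible row for $\mathcal O_{N_0}$, padded with zeros, is admissible for $\mathcal O_N$. So the components of $e$ indexed by the rows of $H_{N_0}$ form a subsolution of the error system of $\mathcal O_{N_0}$. They include the components that make up $Se$. The comparison principle and Lemma \ref{lem:stab} bound $\sum_ka_k$ by a fixed multiple of $\|e_0\|_*+\hn\delta$. Summing \eqref{eq:filter} gives
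\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|e(t_k^+)\|_*\le c_2(\|e_0\|_*+\hn\delta),
\end{equation}
with $c_2$ independent of $N$. In particular, $\mathcal O_N$ is stable.

\emph{Step 3: the gain.} Fix a new horizon $K$. In Lemma \ref{lem:grid}, $\|\rho_0\|=2n\|e_0\|_*$ and $\hn{\rho_w}=\hn\delta$. Combine Lemmas \ref{lem:relax} and \ref{lem:grid} with (d), taking first $Q$ and then $N$ large. After truncating $\delta$, which causality allows, we get
\[
\hn{MSe}_{K'}\le(\gamma+1/K)\hn\delta_{K'}+2n(\beta+1)\|e_0\|_*,\qquad 1\le K'\le K .
\]
Shifts of sequences are sequences, so this applies to the block from $t^+_{\max(j,0)}$ to $t^+_{j+K}$ for each $j>-K$. Every flow interval and every jump lies in exactly $K$ of these blocks. Summing and dividing by $K$ gives
\[
\hn{MSe}\le(\gamma+1/K)\hn\delta+2n(\beta+1)\Big(\|e_0\|_*+\frac1K\sum_{j\ge1}\|e(t_j^+)\|_*\Big).
\]
By \eqref{eq:sum}, the gain of $\mathcal O_N$ is at most $\gamma+(1+2n(\beta+1)c_2)/K$ for all large $N$. This is less than $\bar\gamma$ if $K$ is large, which proves (c).

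Condition \eqref{eq:noise} was used only in Step 3. Without it, (b) still implies (a) and hence detectability. Conversely, detectability gives (b) for some $\bar\gamma$ by Step 1, Lemma \ref{lem:stab} and Theorem \ref{th:design}.
\end{proof}

\subsection{Minimum dwell-time result}

Consider a plant \eqref{eq:plant} with one mode and $T_k\ge\bar T>0$, where finitely many impulses are also allowed. Add an idle mode with the same flow, and write \eqref{eq:design} for these two modes with $[\Tmin,\Tmax]=[\bar T,2\bar T]$.

\begin{corollary}\label{cor:min}
With these conditions in statement (b), Theorems \ref{th:design} and \ref{th:main} hold under minimum dwell-time $\bar T$.
\end{corollary}
\begin{proof}
Any interval of length at least $\bar T$, bounded or not, can be split into intervals with lengths in $[\bar T,2\bar T]$ by inserting idle instants. Conversely, erasing the idle instants of a sequence leaves dwell-times of at least $\bar T$. Disturbances at idle instants have no effect, so the two models have the same trajectories, radius and gain inequalities. An observer or estimator for the original model gives one for the new model by ignoring the idle instants. The observer \eqref{eq:obs} does not react to them, so it is also an observer for the original model.
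\end{proof}

The same device makes Theorem \ref{th:analysis} exact for the linear systems of \cite[Theorem 7]{Briat}, whose matrices are constant for $\tau\ge\bar T$. The idle mode carries these constant matrices. A trajectory that starts in the idle mode is the tail, from time $\bar T$, of a trajectory of the original system with a possibly signed initial state. By linearity, stability and gain are unchanged.

\subsection{Computational considerations}

For fixed $H$, $m$ and subdivision, the conditions are finitely many univariate constraints of the type treated in \cite{Briat}. By Theorem \ref{th:analysis}, the infimum of the hierarchy is unchanged if one uses the vertex form \eqref{eq:LP} with polynomial unknowns and strict inequalities. A polynomial that is positive on $[a,b]$ is a nonnegative combination of the products $(\tau-a)^i(b-\tau)^j$ \cite{Handelman}. Every value above the optimal gain is therefore certified by a finite linear program.

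The number of words is exponential in $m$, and the size of $H_N$ is exponential in $n$. We make no claim of efficiency. The sufficiency part holds for any $H$ whose rows include the $\pm b_i$, so much smaller matrices can be tried first.

\subsection{Examples}

Both examples are computed by hand.

\subsubsection{Example 1. An infeasible first level}

Consider the linear system \eqref{eq:sys} with $A=\diag(1,-1)$, $B=0$, $z_c=0$, $C_d=[1/16\ \ 1]$, $F_d=0$, $J=\one C_d$, $D=\one$ and $T_k\in[\ln2,\ln8]$. With $\lambda=\zeta(0)$, the conditions of \cite[Theorem 5]{Briat} imply $\lambda^TJ<\lambda^T\exp(-A\theta)$. The first entry at $\theta=\ln8$ gives $\lambda_2<\lambda_1$, and the second entry at $\theta=\ln2$ gives $\lambda_1<\lambda_2$. These conditions are thus infeasible for every $\gamma$.

However, the state after a jump is a multiple of $\one$. From one jump to the next it is multiplied by $\exp(\theta)/16+\exp(-\theta)$, whose maximum is $5/8$. The system is stable with gain $\sum_{k\ge1}(5/8)^k=5/3$, and Theorem \ref{th:analysis} certifies every $\gamma>5/3$.

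\subsubsection{Example 2. The range dwell-time example of \cite{Briat}}

Let $T_k\in[0.3,0.5]$, $C_c=C_d=[0\ \ 1]$, $F_c=F_d=0.1$, $E_c=0.1\cdot\one$, $E_d=0.3\cdot\one$ and
\[
A=\begin{bmatrix}-2&1\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}1.1&1\\0&-0.1\end{bmatrix}.
\]
The value reported in \cite{Briat} is $0.86233$. The weights are not specified there, and we take $M_c=M_d=I$.

For $H=I$ and $G=(I,I)$, the admissible gains are $L\le\one$ during flows and $L\le\col(1,-0.1)$ at jumps. For large $\kappa$ the minima in \eqref{eq:err} are attained at these upper bounds, so
\[
\dot e=\diag(-2,0)e,\qquad e(t_k^+)=\diag(1.1,0)e(t_k)+\col(0.2,0.31)\delta_d(k).
\]
For $T_k\equiv0.3$, a unit pulse in $\delta_d$ produces an output of norm
\[
0.31\cdot1.3+0.1\,\frac{1+\exp(-0.6)}{1-1.1\exp(-0.6)}>0.79 .
\]
By Proposition \ref{prop:least}, no observer with this $(H,G)$ does better, and in particular none of those in \cite{Briat}.

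We now check Theorem \ref{th:main}(d). The plant satisfies \eqref{eq:noise}, and it is detectable because $1.1\exp(-0.6)<1$. The constraint $y=0$ forces $w_c=-10x_2$ and $w_d(k)=-10x_2(t_k)$, so
\[
\dot x_1=-2x_1,\quad\dot x_2=0,\quad x_1^+=1.1x_1-2x_2,\quad x_2^+=-3.1x_2 .
\]
The contribution of $x_1(0)$ decays exponentially. It only affects $\beta$, as does the first flow interval. For $x_1(0)=0$ we have $x_1(t_k^+)=\lambda_kx_2(t_k^+)$, where $\lambda_0=0$ and
\[
\lambda_{k+1}=\big(2-1.1\exp(-2T_k)\lambda_k\big)/3.1\in[0,20/31].
\]
Up to the decaying term, we thus have $r_1\le\frac{20}{31}\exp(-2\tau)\,r_2$.

On $(t_k,t_{k+1}]$, $k\ge1$, the function $r_2$ is nonincreasing, with $r_2\le\rho_c/10$ and $r_2\le0.31\rho_d(k)$. Write $r_2=a+g$ with $a=r_2(t_{k+1})$ and $g\ge0$. Since $\exp(-2T_k)\le0.55$ and $T_k\ge0.3$,
\begin{align*}
\int_{t_k}^{t_{k+1}}\|r\|+\|r(t_{k+1})\|&\le a(T_k+1.5)+2\int g\\
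&\le0.29\Big(a\big(10T_k+\tfrac{100}{31}\big)+10\int g\Big)\le0.29\Big(\int_{t_k}^{t_{k+1}}\rho_c+\rho_d(k)\Big).
\end{align*}
So (d) holds with $\gamma=0.29$. The conditions \eqref{eq:design} are therefore feasible with some $\gamma<0.3$, and $\mathcal O_N$ has gain less than $0.3$ for all large $N$.

\section{$L_1$ interval observation of linear switched systems}\label{sec:switched}

Consider the switched plant
\[
\dot x=A_{\iota(t)}x+E_{\iota(t)}w,\qquad y=C_{\iota(t)}x+F_{\iota(t)}w,
\]
where the current mode is known and the switching signal has minimum dwell-time $\bar T$. We regard it as a plant \eqref{eq:plant} in which all modes are idle and $[\Tmin,\Tmax]=[\bar T,2\bar T]$. The observer \eqref{eq:obs} then has no jumps and depends only on the current mode. The jump conditions in \eqref{eq:design} reduce to
\[
\one^T[X_v(0)-X_{v'}(\theta)+\eps I]\le0,\qquad v'\to v,\ \theta\in\Theta_{v'} .
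\]

\begin{corollary}
Theorems \ref{th:design} and \ref{th:main} hold for the switched plant. In particular, it has a stable interval observer with finite $L_1$-gain if and only if it is detectable under minimum dwell-time $\bar T$. If also $\im C_\iota\subset\im F_\iota$ for all $\iota$, then the gain of $\mathcal O_N$ converges to the infimum of the $L_1$-gains of all stable estimators, which is also the infimum of the hierarchy.
\end{corollary}
\begin{proof}
Consecutive modes of a sequence may coincide. Splitting long intervals as in the proof of Corollary \ref{cor:min} shows that the sequences generate exactly the switching signals with minimum dwell-time $\bar T$. The rest of that proof applies unchanged.
\end{proof}

\section{Future works}

Theorem \ref{th:analysis} gives a sharp rate in $m$ for each gain pair, but we have no useful bound on the number of cells, or on the order of the observer, needed for a prescribed accuracy. An adaptive choice of the rows of $H$ should be far more economical than the grid $H_N$.

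Two other questions remain. The selection in the proof of Lemma \ref{lem:stab} depends only on the past of $\sigma$, so every detectable plant also has a stable \emph{linear} interval observer with causal time-varying gains. We have not characterized the best gain within this smaller class. Finally, when \eqref{eq:noise} fails, Theorem \ref{th:design} and the detectability criterion still hold, but the comparison of gains with arbitrary estimators is not covered.

\end{document}
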